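\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Data Exchange between Weakly Coupled State Estimators with Time-Varying Parameters:\\ An Exact Criterion and the Cost of Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents that estimate coupled Gaussian states can help each other by sharing measurements, but each then leaks information about its own state. Belmega, Sankar and Poor gave discount factors under which repetition sustains a fixed sharing agreement, and left open the case of parameters that change between stages. This paper solves that case for weakly coupled agents (e.g., coupling gains below one) who observe past actions and whose parameters stay in a compact non-degenerate set. For every exogenous parameter process, and any common information about its future, the largest total equilibrium gain is within constant factors of the inverse of an explicit effective resistance. The converse covers all Nash equilibria and is matched by trigger strategies. For constant parameters, no equilibrium sustains exchange where fixed agreements cannot. For varying parameters, there are examples in which exchange survives at arbitrarily small discount factors although no single stage admits a mutually beneficial agreement. For i.i.d.\ parameters announced $m$ stages ahead, the threshold for exchange is the same for every finite $m$, but can be strictly higher for $m=\infty$. Between the two thresholds, the best gain decays exponentially in $m$, and the exponent is determined exactly.
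\end{abstract}

\section{Introduction}

Operators of neighboring parts of a power grid measure quantities that depend on each other's states. Pooling the measurements improves both estimates, but it also exposes operating data that each would like to keep from a competitor. The terms of this trade do not stay fixed. Meters degrade, lines are switched, and accuracy matters more on some days than on others. Some changes come as a surprise, while others, such as maintenance, are published long in advance.

The conflict between fidelity and leakage was formalized as \emph{competitive privacy} by Sankar et al.\ \cite{sktp}, who found the distortion-leakage region of a two-agent Gaussian model. Belmega, Sankar and Poor \cite{bsp} asked which of its points selfish agents will choose. With a known last stage, the agents share only what they must. With an uncertain last stage, a fixed agreement that benefits both is enforced by the threat of silence, provided the discount factors exceed an explicit bound \cite[Th.~5]{bsp}. For parameters that change between stages, the authors expected their argument to require far more patience, and they left the search for another method open. Other work treats interactive privacy mechanisms \cite{ms}, information sharing in networks of strategic agents \cite{xsv}, and contracts that impose reciprocity \cite{hpy}. To our knowledge, the question in \cite{bsp} has remained unanswered.

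We answer it for weakly coupled agents whose parameters range over a compact non-degenerate set (Assumption~\ref{as}). As in \cite{bsp}, the agents move simultaneously once per stage and observe past actions. A forward recursion on the parameters produces a price level $\Pi_t$, and these levels define an effective resistance $\R$. Theorem~\ref{th:main} shows that the best total gain over all Nash equilibria is of order $1/\R$. It needs no stationarity, independence or symmetry. For a deterministic schedule, $\R=\sum_t1/\Pi_t$.

Under the same assumptions, this tells us how far the result of \cite{bsp} can be improved. For constant parameters, its existence threshold is optimal among all equilibria. For varying parameters, stage-by-stage agreements can miss everything: we give an example in which no stage admits such an agreement, yet very impatient agents exchange data.

We then ask what happens when i.i.d.\ parameters are announced $m$ stages ahead. Theorem~\ref{th:forecast} shows that for every finite $m$, exchange is governed by the growth rate of $\Ex\Pi_t$. For $m=\infty$ it is governed by the typical growth rate of $\Pi_t$, which can be smaller. When the first rate is positive and the second negative, no finite forecast eliminates exchange, but every equilibrium has a gain exponentially small in $m$. We find the exact exponent.

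Several ideas have precedents. In risk sharing without commitment, Ligon et al.\ \cite{ltw} describe efficient contracts by recursively updated weights, and Tian and Zhang \cite{tz} give a matrix test for the existence of a non-trivial contract. Bernheim and Dasgupta \cite{bd} study cooperation under declining discount factors. Sums of inverse prices go back to Cass's test for dynamic inefficiency \cite{cass}, which has versions for event trees \cite{cg} and debt constraints \cite{br}. Similar sums decide the survival of branching processes \cite{agresti}. That public foreknowledge can harm cooperation is known qualitatively \cite{hirsh,kloo}.

The closest mathematical result is that of Pemantle and Peres \cite[Th.~3.2]{pp}, who extend Lyons \cite{lyons} by comparing \emph{scalar} concave recursions on trees with capacities. Our achievability proof uses their comparison with linear-fractional maps. The converse needs a different argument, because continuation payoffs are vectors, the equilibrium decides who discloses, and stages without disclosure contribute no curvature. The two-sided payoff estimate for the game and the forecast exponent are, to our knowledge, new.

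Section~\ref{sec:model} sets up the game. Section~\ref{sec:main} gives the general criterion, and Section~\ref{sec:forecast} treats forecasts and examples. Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

Throughout, $j\in\{1,2\}$ is an agent, $i$ is the other agent, and logarithms are natural. In each stage, agent $j$ observes a fresh block of i.i.d.\ samples of
\[
Y_j=X_j+\alpha_jX_i+Z_j .
\]
The states $X_j\sim\mathcal N(0,1)$ and the noises $Z_j\sim\mathcal N(0,\sigma_j^2)$ are independent. Put $V_j=1+\alpha_j^2+\sigma_j^2$ and $E=\alpha_1+\alpha_2$. The mean-squared error of agent $j$ lies between
\[
D_{\min,j}=1-\frac{\alpha_i^2V_j+V_i-2\alpha_iE}{V_1V_2-E^2}
\]
and $D_{\max,j}=1-1/V_j$. We use the following result of \cite{sktp} (see also \cite[Th.~1]{bsp}). The least leakage about $X_j$, in mutual information per sample, that lets agent $i$ reach a distortion $a\in[D_{\min,i},D_{\max,i}]$ is
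\[
L_j(a)=-\tfrac12\log(\gamma_ja+\delta_j),
\]
where $\gamma_j=(V_i-\alpha_iE)^2/(\alpha_jV_i-E)^2$ and $\delta_j=D_{\min,j}-\gamma_jD_{\min,i}$. Expanding the latter gives
\begin{equation}\label{eq:delta}
\delta_j=\frac{\sigma_i^2\left[\alpha_j^2(\alpha_i^2+\sigma_i^2)-1-\sigma_i^2\right]}{(\alpha_jV_i-E)^2}.
\end{equation}

In the stage game of \cite{bsp}, agent $j$ picks the other's distortion $a_j\in[D_{\min,i},\overline D_i]$, where $\overline D_i$ is a minimum requirement. It receives $-L_j(a_j)+\frac{q_j}{2}\log(\overline D_j/a_i)$ and discounts the future by $\rho_j$. We collect the parameters in $\theta=(\alpha_j,\sigma_j^2,\overline D_j,q_j,\rho_j)_{j=1,2}$.

\begin{assumption}\label{as}
The vector $\theta$ ranges over a compact set $\Theta$ on which, for both $j$, we have $\alpha_j,\sigma_j^2,q_j>0$, $0<\rho_j<1$, $D_{\min,j}<\overline D_j\le D_{\max,j}$, and
\begin{equation}\label{eq:weak}
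\alpha_j^2(\alpha_i^2+\sigma_i^2)<1+\sigma_i^2 .
\end{equation}
\end{assumption}

We call \eqref{eq:weak} \emph{weak coupling}. It holds whenever $\alpha_1,\alpha_2<1$, as in all the repeated-game examples of \cite{bsp}. Section~\ref{sec:num} shows that it cannot be dropped.

It is convenient to describe an action by its excess leakage $c_j=L_j(a_j)-L_j(\overline D_i)$, which ranges over an interval $[0,\bar c_j]$. Relative to minimal sharing, the stage payoff of agent $j$ is then $B_i(c_i)-c_j$, where
\[
B_j(c)=-\frac{q_i}{2}\log\left(1-\kappa_j+\kappa_je^{-2c}\right),\quad
\kappa_j=1+\frac{\delta_j}{\gamma_j\overline D_i}.
\]
By \eqref{eq:delta} and \eqref{eq:weak}, $0<\kappa_j<1$, so $B_j'>0$ and $B_j''<0$. The slope
\[
g_j=B_j'(0)=q_i\kappa_j
\]
is what agent $i$ gains per unit of leakage from a small disclosure by agent $j$.

In the dynamic game, stage $t\ge1$ has parameters $\theta_t\in\Theta$, and a subscript $t$ denotes evaluation at $\theta_t$. The agents' common information about the environment is a filtration $(\F_t)_{t\ge1}$, and $\Ex_t=\Ex[\,\cdot\,|\F_t]$. We require that $\theta_t$ be $\F_t$-measurable and that the environment be unaffected by play. The filtration may contain forecasts and public randomization. At stage $t$ the agents see $\F_t$ and all past actions, and choose $c_{1,t},c_{2,t}$ simultaneously, possibly at random. Agent $j$ maximizes its \emph{gain}
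\[
U_j=\Ex\sum_{t\ge1}\Big(\prod_{s<t}\rho_{j,s}\Big)\big(B_{i,t}(c_{i,t})-c_{j,t}\big).
\]
For constant parameters this is the payoff of \cite{bsp}, up to a positive affine transformation.

\begin{definition}
Exchange is \emph{sustainable} if, in some Nash equilibrium, some $c_{j,t}$ is positive with positive probability. The supremum of $U_1+U_2$ over Nash equilibria is denoted by $W$.
\end{definition}

\section{Discounted Dynamic Games}\label{sec:main}

\subsection{Prices, resistance and equilibrium gains}

Suppose that agent $j$ has been promised a small future gain. The promise can be left with that agent. It can also be used to obtain a disclosure from it now, which passes the gain to agent $i$, multiplied by $g_j$. Optimizing over these choices leads to the \emph{prices}
\begin{equation}\label{eq:price}
\pi_{j,1}=1,\qquad
\pi_{j,t+1}=\rho_{j,t}\max\{\pi_{j,t},\;g_{j,t}\pi_{i,t}\}.
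\end{equation}
Let $\Pi_t=\max\{\pi_{1,t},\pi_{2,t}\}$. The prices depend only on past parameters. The agents' information enters through the next definition.

\begin{definition}
The \emph{resistance} of the game is
\begin{equation}\label{eq:R}
\R=\inf_M\sum_{t\ge1}\Ex\big[M_t^2/\Pi_t\big]\in[1,\infty],
\end{equation}
where $M$ ranges over the nonnegative $(\F_t)$-martingales of mean one. The sum is called the \emph{energy} of $M$.
\end{definition}

If each $\F_t$ is finite, the atoms form a tree. Give the edge leading to an atom $A$ of $\F_t$ the conductance $\Pb(A)\Pi_t(A)$. Then $\Pb(A)M_t(A)$ is a unit flow, and \eqref{eq:R} is Thomson's formula for the resistance from the root to infinity.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, there is a constant $C$, depending only on $\Theta$, such that for every parameter process and every filtration:
\begin{enumerate}
\item every Nash equilibrium has $U_1+U_2\le C/\R$;
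\item some subgame perfect equilibrium in pure trigger strategies has $U_1+U_2\ge1/(C\R)$.
\end{enumerate}
Exchange is sustainable if and only if $\R<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The equilibrium in the second part is simple. Agent $j$ goes beyond the minimum only at stages where $g_{j,t}\pi_{i,t}>\pi_{j,t}$, and it then discloses as much as its continuation gain can enforce. Any deviation ends all voluntary sharing.

\subsection{Perfect knowledge of the parameters}

\begin{corollary}\label{cor}
Under Assumption~\ref{as}, if the whole sequence $(\theta_t)$ is known at the first stage, then
\begin{equation}\label{eq:known}
\frac1\R=\Ex\Big[\Big(\sum_{t\ge1}\Pi_t^{-1}\Big)^{-1}\Big].
\end{equation}
For constant parameters, exchange is sustainable if and only if
\begin{equation}\label{eq:static}
\rho_1\rho_2g_1g_2>1 .
\end{equation}
This is also exactly when some fixed agreement meets the condition of \cite[Th.~5]{bsp}.
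\end{corollary}

The proof is in Appendix~\ref{app:cor}. In a static, weakly coupled network, taking turns, building up gradually and randomizing therefore cannot create exchange where fixed agreements fail, even with unequal discount factors. For an arbitrary deterministic schedule, the test is whether $\sum_t1/\Pi_t$ converges. This also decides the borderline schedules, in which $\Pi_t$ grows more slowly than any exponential.

\section{Forecasts of the Parameters}\label{sec:forecast}

\subsection{Two thresholds and an exponent}

Let the $\theta_t$ be i.i.d.\ and announced $m\in\{0,1,\dots,\infty\}$ stages ahead, so that $\F_t=\sigma(\theta_s:s\le t+m)$. Write $W_m$ and $\R_m$ for the best gain and the resistance. For $z\in[0,1]$ define
\[
\Lambda(z)=\lim_{\ell\to\infty}\frac1\ell\log\Ex\,\Pi_{\ell+1}^z,\qquad
\lambda=\Lambda'(0^+).
\]
Appendix~\ref{app:forecast} shows that $\Lambda$ exists and is convex, and that $\lambda=\lim_\ell\ell^{-1}\Ex\log\Pi_{\ell+1}$. In particular, $\lambda\le\Lambda(1)$.

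\begin{theorem}\label{th:forecast}
Let Assumption~\ref{as} hold and let the $\theta_t$ be i.i.d.
\begin{enumerate}
\item For each finite $m$, exchange is sustainable if and only if $\Lambda(1)>0$.
\item For $m=\infty$, exchange is sustainable if and only if $\lambda>0$. In that case $\inf_mW_m>0$.
\item If $\Lambda(1)>0$, then
\begin{equation}\label{eq:xi}
\lim_{m\to\infty}-\frac1m\log W_m=\xi:=\max_{0\le z<1}\frac{-\Lambda(z)}{1-z},
\end{equation}
and $W_m=O(e^{-m\xi})$. The exponent $\xi$ is positive if and only if $\lambda<0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:forecast}. When $\lambda<0<\Lambda(1)$, exchange rests on the chance of an unusually favorable future. A long forecast usually reveals that no such future is near. The proof of achievability concentrates on histories in which every block of stages announced so far is favorable, and $e^{-m\xi}$ is, to first order in the exponent, the probability that the initial forecast passes this test.

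For symmetric agents with $g_{1,t}=g_{2,t}=g_t$ and a common constant $\rho$, we have $\Lambda(z)=\log\Ex(\rho\max\{1,g_t\})^z$. The critical discount factor is then the inverse of the \emph{arithmetic} mean of $\max\{1,g_t\}$ for every finite $m$. For $m=\infty$ it is the inverse of the \emph{geometric} mean.

\subsection{Numerical examples}\label{sec:num}

In all the examples, $\overline D_j=D_{\max,j}$ and $\rho_1=\rho_2=\rho$ is constant.

\paragraph*{Variation can create exchange}
Let $\alpha_1=\alpha_2=1/2$. Then $\kappa_j=k(\sigma_i^2)$, where
\[
k(s)=\frac{(1+s)(3-4s)^2}{(1+4s)(3+4s)^2}
\]
takes every value in $(0,1)$ as $s$ ranges over $(0,3/4)$. Fix $G>1$ and $q_1=q_2=2G$. By choosing the noise levels we obtain a mode with $(g_1,g_2)=(G,1/G)$. Swapping them gives a second mode with $(g_1,g_2)=(1/G,G)$.

In either mode $g_1g_2=1$. By strict concavity, no nonzero pair of actions gives both agents a nonnegative stage payoff. Thus no stage admits an agreement of the kind used in \cite{bsp}, and a network frozen in either mode has no exchange for any $\rho<1$.

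Now let the mode vary. The ratio $\pi_{1,t}/\pi_{2,t}$ stays in $[1/G,G]$. The first mode maps $(\pi_1,\pi_2)$ to $\rho(G\pi_2,\pi_2)$, and the second maps it to $\rho(\pi_1,G\pi_1)$. Hence
\[
\Pi_{t+1}=\rho^tG^{1+N_t},
\]
where $N_t$ counts the changes of mode in the first $t$ stages. If the modes alternate, exchange is sustainable exactly when $\rho>1/G$. This threshold can be made arbitrarily small.

\paragraph*{Forecasts can destroy it}
If the mode is chosen by a fair coin at each stage, then
\[
\Lambda(z)=z\log\rho+\log\frac{1+G^z}{2}.
\]
The critical discount factor is $2/(1+G)$ for every finite forecast and $1/\sqrt G$ for a complete one. Their ratio is unbounded in $G$. For $G=9$ they equal $1/5$ and $1/3$, and at $\rho=1/4$ formula \eqref{eq:xi} gives $\xi\approx0.047$. At this rate, every fifteen further stages of notice halve the best equilibrium gain.

\paragraph*{Weak coupling is needed}
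Take constant parameters $\alpha_1=2$, $\alpha_2=1/2$, $\sigma_1^2=\sigma_2^2=1$ and $q_1q_2=3/2$. Here \eqref{eq:weak} fails for $j=1$. We find $\kappa_1=6.4$ and $\kappa_2=0.1$, so $g_1g_2=0.96$ and $\R=\infty$. However, $B_1$ is now convex, and
\[
\frac{B_1(\bar c_1)}{\bar c_1}=q_2\,\frac{\log(145/81)}{\log(29/27)}>8q_2 .
\]
Let agent 1 disclose fully once every $N$ stages and play $0$ otherwise. Let agent 2 play $8q_2\bar c_1/N$ at every stage. Over one period, agent 2 has a positive total payoff. That of agent 1 tends to $(8q_2g_2-1)\bar c_1=0.2\,\bar c_1$ as $N\to\infty$. For a large fixed $N$, all continuation gains therefore tend to infinity as $\rho\to1$, and trigger strategies sustain the plan.

\section{Concluding Remarks}\label{sec:end}

Under Assumption~\ref{as}, one resistance determines whether selfish estimators can exchange data in a changing network and, up to constants, how much they can gain. Changes in the parameters can help, because they let each agent disclose when doing so is cheap. Advance notice of the changes can remove almost all of that benefit. A regulator that publishes maintenance or topology schedules should weigh this effect against their operational value.

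Our analysis keeps the observed actions and the fresh states of \cite{bsp}. It does not characterize strongly coupled networks. The last example shows that a criterion for them must involve more than the slopes $g_j$.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

By compactness, there is a $K>1$ such that, throughout $\Theta$,
\begin{gather}
\rho_j\le1-1/K,\quad \rho_j\min\{1,g_j\}\ge1/K,\quad g_j\le K,\label{eq:K1}\\
B_i(\bar c_i)\le(1-\rho_j)K,\label{eq:K2}\\
B_j(c)\le g_jc-c^2/K\quad(0\le c\le\bar c_j),\label{eq:K3}\\
B_j(\min\{v,\bar c_j\})\ge\frac{g_jv}{1+Kv}\quad(v\ge0).\label{eq:K4}
\end{gather}
Indeed, $B_j'$ and $-B_j''$ are bounded above and away from zero on $[0,\bar c_j]$, uniformly on $\Theta$. This gives \eqref{eq:K3}. It also gives $g_jv-B_j(v)\le KvB_j(v)$ for $v\le\bar c_j$, which is \eqref{eq:K4} in that range. For $v>\bar c_j$ it suffices that $g_j/K\le B_j(\bar c_j)$.

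Note that $\pi_{j,t+1}$ is $\F_t$-measurable, and that by \eqref{eq:K1},
\begin{equation}\label{eq:ratio}
\Pi_t/K\le\pi_{j,t+1}\le K\Pi_t .
\end{equation}

\subsection{Converse}

Fix a Nash equilibrium. We turn it into a martingale of small energy.

\emph{Step 1: incentive constraints.}
Let $w_{j,t}$ be the conditional expectation, given $\F_t$, of agent $j$'s payoffs from stage $t$ onward, discounted to stage $t$. Put $x_{j,t}=\Ex_tc_{j,t}$ and $v_{j,t}=\rho_{j,t}\Ex_tw_{j,t+1}$. Then
\begin{equation}\label{eq:rec}
w_{j,t}=v_{j,t}-x_{j,t}+\Ex_tB_{i,t}(c_{i,t}).
\end{equation}
On any event in $\F_t$, agent $j$ may switch to playing $0$ from stage $t$ onward. This leaves $c_{i,t}$ unchanged and makes its later payoffs nonnegative. Hence $w_{j,t}\ge\Ex_tB_{i,t}(c_{i,t})$ almost surely. Together with \eqref{eq:rec} and \eqref{eq:K2}, this gives
\begin{equation}\label{eq:IC}
0\le x_{j,t}\le v_{j,t},\qquad0\le w_{j,t}\le K .
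\end{equation}

If $w_{1,t}=w_{2,t}=0$ almost surely, the same inequality forces $c_{1,t}=c_{2,t}=0$, and \eqref{eq:rec} then forces $w_{1,t+1}=w_{2,t+1}=0$. So an equilibrium with $U_1+U_2=0$ has no exchange. From now on assume $U_1+U_2>0$.

\emph{Step 2: a submartingale.}
Let $\Phi_t=\sum_j\pi_{j,t}w_{j,t}$ and $\bar\Phi_t=\Ex_t\Phi_{t+1}$. Thus $\Ex\Phi_1=U_1+U_2$. By \eqref{eq:rec}, \eqref{eq:K3} and Jensen's inequality,
\begin{align*}
\Phi_t\le{}&\sum_j\big[\pi_{j,t}(v_{j,t}-x_{j,t})+g_{j,t}\pi_{i,t}x_{j,t}\big]\\
&-\frac1K\sum_j\pi_{j,t}x_{i,t}^2 .
\end{align*}
By \eqref{eq:IC} and \eqref{eq:price}, each bracket is at most $\pi_{j,t+1}\Ex_tw_{j,t+1}$. Therefore
\begin{equation}\label{eq:sub}
\bar\Phi_t-\Phi_t\ge\frac1K\sum_j\pi_{j,t}x_{i,t}^2\ge0 .
\end{equation}

\emph{Step 3: a quadratic estimate.}
Inequality \eqref{eq:sub} controls the disclosures, which may vanish at many stages. We use discounting to pass from disclosures to continuation gains. Let $\Psi_t=\sum_j\pi_{j,t}w_{j,t}^2$ and $\beta=\sqrt{1-1/K}$. By \eqref{eq:rec}, $w_{j,t}\le\rho_{j,t}\Ex_tw_{j,t+1}+Kx_{i,t}$. Since $(a+b)^2\le a^2/\beta+b^2/(1-\beta)$,
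\[
w_{j,t}^2\le\frac{\rho_{j,t}^2}{\beta}\,\Ex_tw_{j,t+1}^2+\frac{K^2}{1-\beta}\,x_{i,t}^2 .
\]
Also $\rho_{j,t}^2\pi_{j,t}\le\rho_{j,t}\pi_{j,t+1}\le\beta^2\pi_{j,t+1}$. Multiplying by $\pi_{j,t}$, summing over $j$ and using \eqref{eq:sub}, we get
\begin{equation}\label{eq:Psi}
\Psi_t\le\beta\,\Ex_t\Psi_{t+1}+\frac{K^3}{1-\beta}(\bar\Phi_t-\Phi_t).
\end{equation}

\emph{Step 4: the martingale.}
Set $H_1=1/(U_1+U_2)$ and $H_{t+1}=H_t\Phi_t/\bar\Phi_t$, with $0/0=1$. Then $H_{t+1}$ is $\F_t$-measurable, $0\le H_{t+1}\le H_t$, and $H_{t+1}\bar\Phi_t=H_t\Phi_t$. Hence $M_t=H_t\Phi_t$ is a nonnegative martingale of mean one.

Put $d_t=M_t(H_t-H_{t+1})\ge0$. Since $\Ex d_t=\Ex[M_tH_t]-\Ex[M_{t+1}H_{t+1}]$, we have $\sum_t\Ex d_t\le H_1$. Moreover, using $\Psi_t\le K\Phi_t$ in the second line,
\begin{gather*}
H_{t+1}^2(\bar\Phi_t-\Phi_t)=H_{t+1}(H_t-H_{t+1})\Phi_t\le d_t,\\
(H_t^2-H_{t+1}^2)\Psi_t\le2Kd_t .
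\end{gather*}
Let $y_t=\Ex[H_t^2\Psi_t]$, and note that $y_t\le K\Ex[H_tM_t]\le KH_1$. Multiply \eqref{eq:Psi} by $H_{t+1}^2$ and take expectations. The last two bounds give
\[
y_t\le\beta y_{t+1}+C_1\Ex d_t,\qquad C_1=2K+\frac{K^3}{1-\beta}.
\]
Summing over $t\le T$ yields $(1-\beta)\sum_{t\le T}y_t\le(K+C_1)H_1$ for every $T$. Finally, $\Phi_t^2\le2\Pi_t\Psi_t$ by the Cauchy--Schwarz inequality. Thus
\[
\R\le\sum_t\Ex\frac{M_t^2}{\Pi_t}\le2\sum_ty_t\le\frac{2(K+C_1)}{(1-\beta)(U_1+U_2)} .
\]
This proves the first part.

\subsection{Achievability}

For $e\in[0,K]^2$, let
\begin{equation}\label{eq:plan}
c_{j,t}(e)=\begin{cases}\min\{\rho_{j,t}e_j,\bar c_{j,t}\},&g_{j,t}\pi_{i,t}>\pi_{j,t},\\0,&\text{otherwise},\end{cases}
\end{equation}
and define
\[
\Gamma_t(e)_j=\rho_{j,t}e_j-c_{j,t}(e)+B_{i,t}(c_{i,t}(e)).
\]
The map $\Gamma_t$ is continuous and nondecreasing in each coordinate. By \eqref{eq:K2}, it maps $[0,K]^2$ into itself.

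Write $S=\sum_j\pi_{j,t+1}e_j$. Group the terms of $\sum_j\pi_{j,t}\Gamma_t(e)_j$ according to the coordinate of $e$ on which they depend, and apply \eqref{eq:K4} in the first case of \eqref{eq:plan}. This gives
\begin{equation}\label{eq:lf}
\sum_j\pi_{j,t}\Gamma_t(e)_j\ge\sum_j\frac{\pi_{j,t+1}e_j}{1+Ke_j}\ge\frac{S}{1+K^2S/\Pi_t},
\end{equation}
where the last step uses $e_j\le KS/\Pi_t$, from \eqref{eq:ratio}.

Fix $T$. Set $w_T^T=(K,K)$ and $w_t^T=\Gamma_t(\Ex_tw_{t+1}^T)$ for $t<T$, and let $\Phi_t^T=\sum_j\pi_{j,t}w_{j,t}^T$. By \eqref{eq:lf}, these variables are positive and
\[
\frac1{\Phi_t^T}\le\frac1{\Ex_t\Phi_{t+1}^T}+\frac{K^2}{\Pi_t}.
\]
Let $M$ be any martingale allowed in \eqref{eq:R}. The conditional Cauchy--Schwarz inequality gives $M_t^2/\Ex_t\Phi_{t+1}^T\le\Ex_t[M_{t+1}^2/\Phi_{t+1}^T]$. Multiply the last display by $M_t^2$, take expectations and iterate. Since $\Phi_T^T\ge\Pi_T$,
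\[
\frac1{\Ex\Phi_1^T}\le\Ex\frac{M_1^2}{\Phi_1^T}\le K^2\sum_{t\le T}\Ex\frac{M_t^2}{\Pi_t}.
\]
Hence $\Ex\Phi_1^T\ge1/(K^2\R)$.

We have $w_T^{T+1}\le w_T^T$, so by monotonicity $w_t^T$ decreases in $T$ to a limit $w_t$. By bounded convergence, $w_t=\Gamma_t(\Ex_tw_{t+1})$ and $\Ex[w_{1,1}+w_{2,1}]\ge1/(K^2\R)$. Consider the plan $c_{j,t}=c_{j,t}(\Ex_tw_{t+1})$. Because $w$ is bounded and $\rho_{j,t}\le1-1/K$, iterating the recursion shows that $w_{j,t}$ is the continuation gain of this plan.

Let each agent follow the plan until either one departs from it, and play $0$ ever after. Once a departure has occurred, $0$ is a best response. An agent that departs first, at stage $t$, obtains at most $B_{i,t}(c_{i,t})$ from that stage onward. This is at most $w_{j,t}$, since $c_{j,t}\le\rho_{j,t}\Ex_tw_{j,t+1}$. The profile is therefore subgame perfect, which proves the second part.

If $\R<\infty$, this equilibrium has a positive gain and so involves exchange. If $\R=\infty$, every equilibrium has zero total gain, and Step~1 shows that it has no exchange. \hfill$\blacksquare$

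\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Let $S=\sum_t1/\Pi_t$. Every $\Pi_t$ is $\F_1$-measurable, so by Jensen's inequality the energy of $M$ is at least $\Ex[M_1^2S]$. By the Cauchy--Schwarz inequality, this is at least $1/\Ex[S^{-1}]$. When $\Ex[S^{-1}]>0$, equality holds for $M_t=S^{-1}/\Ex[S^{-1}]$. This proves \eqref{eq:known}.

Now let the parameters be constant. Unrolling \eqref{eq:price} shows that $\Pi_t$ is the largest weight of a path of $t-1$ steps on $\{1,2\}$. Staying at $j$ has weight $\rho_j$, moving to $j$ has weight $\rho_jg_j$, and weights multiply. Let
\[
\mu=\max\{\rho_1,\rho_2,\sqrt{\rho_1\rho_2g_1g_2}\}.
\]
The moves alternate in direction, so all but at most one can be paired, and $\Pi_t\le K\mu^{t-1}$. The two constant paths and the two alternating paths show that $\Pi_t\ge\mu^{t-1}$. Hence $\R<\infty$ if and only if $\mu>1$, which is \eqref{eq:static}.

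In our notation, the condition of \cite[Th.~5]{bsp} is $0<c_j<\rho_jB_i(c_i)$ for both $j$. Since $B_i(c)\le g_ic$, it implies \eqref{eq:static}. Conversely, under \eqref{eq:static}, fix the ratio $c_2/c_1$ strictly between $1/(\rho_1g_2)$ and $\rho_2g_1$. The condition then holds for all small $c_1>0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:forecast}}\label{app:forecast}

The constant in Theorem~\ref{th:main} does not depend on $m$, so it suffices to estimate $\R_m$.

\subsection{Block estimates}

Let $\Pi'_t$ be the price level computed from the shifted sequence $\theta_{s+1},\theta_{s+2},\dots$. The recursion \eqref{eq:price} is monotone and positively homogeneous, and $K^{-2}\Pi_{s+1}\le\pi_{j,s+1}\le\Pi_{s+1}$ by \eqref{eq:ratio}. Therefore
\begin{equation}\label{eq:block}
K^{-2}\,\Pi_{s+1}\Pi'_t\le\Pi_{s+t}\le\Pi_{s+1}\Pi'_t .
\end{equation}
The factors $\Pi_{s+1}$ and $\Pi'_t$ are independent. Fekete's lemma, applied to each side, shows that $\Lambda(z)$ exists and that
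\begin{equation}\label{eq:fekete}
0\le\log\Ex\,\Pi_{\ell+1}^z-\ell\Lambda(z)\le2z\log K .
\end{equation}
As a uniform limit, $\Lambda$ is continuous and convex on $[0,1]$, with $\Lambda(0)=0$. Dividing \eqref{eq:fekete} by $z$ and letting $z\downarrow0$ gives
\begin{equation}\label{eq:lam}
0\le\Ex\log\Pi_{\ell+1}-\ell\lambda\le2\log K .
\end{equation}

For a block length $\ell$, let $A_k$ be $K^{-2}$ times the level $\Pi'_{\ell+1}$ computed from the $k$th block of $\ell$ stages. The $A_k$ are i.i.d.\ and bounded above and away from zero. By \eqref{eq:block},
\begin{equation}\label{eq:A}
A_1\cdots A_k\le\Pi_{k\ell+1}\le K^{2k}A_1\cdots A_k .
\end{equation}
Apply the strong law of large numbers to \eqref{eq:A}, use \eqref{eq:ratio} between block boundaries, and let $\ell\to\infty$ in \eqref{eq:lam}. This shows that $t^{-1}\log\Pi_t\to\lambda$ almost surely.

\subsection{Complete forecasts}

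If $\lambda>0$, then $\sum_t1/\Pi_t<\infty$ almost surely, and $\R_\infty<\infty$ by \eqref{eq:known}. Projecting a martingale onto a smaller filtration to which $\Pi$ is adapted gives a martingale of no greater energy. Hence $\R_m\le\R_\infty$ for all $m$, and $\inf_mW_m>0$.

For the converse we adapt an argument of Kesten \cite{kesten}. If $\R_\infty<\infty$, then $\Pi_t\to\infty$ with positive probability. So for some $N\ge1$, the event $\{\Pi_t\ge2K^2\text{ for all }t>N\}$ has probability $p>0$. By the ergodic theorem, the shifts $s$ for which this event occurs have density $p$ almost surely. Keeping every $N$th one gives a sequence with $s_{k+1}-s_k\ge N$ and $s_k\sim kN/p$. By \eqref{eq:block}, $\Pi_{s_{k+1}+1}\ge2\Pi_{s_k+1}$. Thus $\lambda\ge(p/N)\log2>0$, and the second part is proved.

\subsection{Finite forecasts: upper bound on the resistance}

If $\Lambda(1)\le0$, then $\Ex[M_t^2/\Pi_t]\ge1/\Ex\Pi_t\ge K^{-2}$ for every $M$ and $t$, by the Cauchy--Schwarz inequality and \eqref{eq:fekete}. Hence $\R_m=\infty$.

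Assume from now on that $\Lambda(1)>0$. The ratio in \eqref{eq:xi} tends to $-\infty$ as $z\uparrow1$, so its maximum is attained. By convexity, the maximum is positive exactly when $\lambda<0$.

Group the blocks into groups of $r$, each spanning $b=r\ell$ stages. Fix $x>0$. Let $Q_k$ be the event that the product of the $A$'s in the $k$th group is at least $x$, and let $p=\Pb(Q_k)$. We claim that
\begin{equation}\label{eq:claim}
px>1\quad\Longrightarrow\quad\R_m\le\frac{bK^b\,p^{-2-m/b}}{1-1/(px)} .
\end{equation}
To see this, let $M_t=p^{-N}\Pb(Q_1\cap\dots\cap Q_N\,|\,\F_t)$ for any $N$ with $Nb\ge t+m$. By independence the choice of $N$ is immaterial, so $M$ is a martingale of mean one. If $kb<t\le(k+1)b$, then $M_t\le p^{-k-2-m/b}$. Also $M_t$ vanishes outside $Q_1\cap\dots\cap Q_k$, and on that event $\Pi_t\ge K^{-b}x^k$, by \eqref{eq:A} and \eqref{eq:ratio}. Hence
\[
\Ex[M_t^2/\Pi_t]\le K^bp^{-2-m/b}(px)^{-k}.
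\]
Summing over $t$ proves \eqref{eq:claim}.

We choose $r$ and $x$ by exponential tilting. Let $\psi(z)=\log\Ex A_1^z$. By \eqref{eq:fekete}, $\psi/\ell\to\Lambda$ uniformly on $[0,1]$. Take $\ell$ so large that $\psi(1)>0$, and put
\[
I(z)=z\psi'(z)-\psi(z),\qquad\chi(z)=\psi'(z)-I(z).
\]
The function $\chi$ is continuous and $\chi(1)=\psi(1)>0$. Let $z_0$ be its largest zero in $[0,1)$, or $z_0=0$ if there is none. In both cases $\chi>0$ on $(z_0,1)$, and
\begin{equation}\label{eq:z0}
I(z_0)=\frac{-\psi(z_0)}{1-z_0}.
\end{equation}

Fix $z\in(z_0,1)$ and $0<\eta<\chi(z)/3$. Tilt the law of each $A_k$ by the density $A_k^ze^{-\psi(z)}$. Under the tilted law $\log A_k$ has mean $\psi'(z)$, so the event
\[
\Big|\sum_{k\le r}\log A_k-r\psi'(z)\Big|\le r\eta
\]
has tilted probability tending to one. On this event, the density of the original law with respect to the tilted one is at least $e^{-r(I(z)+\eta)}$. With $x=e^{r(\psi'(z)-\eta)}$ and $r$ large, we get
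\[
p\ge e^{-r(I(z)+2\eta)},\qquad px\ge e^{r(\chi(z)-3\eta)}>1 .
\]

By \eqref{eq:claim}, $\R_m<\infty$ for every finite $m$, which completes the first part. Moreover, $\limsup_mm^{-1}\log\R_m\le(I(z)+2\eta)/\ell$. Let $\eta\downarrow0$, then $z\downarrow z_0$, and use \eqref{eq:z0}:
\[
\limsup_{m\to\infty}\frac{\log\R_m}{m}\le\sup_{0\le z<1}\frac{-\psi(z)/\ell}{1-z}.
\]
For all large $\ell$, $\psi$ is positive on a fixed neighborhood of $1$, which therefore does not affect the supremum. By uniform convergence, the right side tends to $\xi$ as $\ell\to\infty$.

\subsection{Finite forecasts: lower bound on the resistance}

Let $M$ be any martingale allowed in \eqref{eq:R}, and condition on $\F_1=\sigma(\theta_1,\dots,\theta_{m+1})$. Where $M_1>0$, the process $(M_{m+1+t}/M_1)_{t\ge1}$ is an allowed martingale for the sequence $\theta_{m+2},\theta_{m+3},\dots$ with the same forecast length $m$. That sequence is independent of $\F_1$ and has the original law. By \eqref{eq:block}, $\Pi_{m+1+t}\le\Pi_{m+2}\Pi'_t$, and $\Pi_{m+2}$ is $\F_1$-measurable. Keeping only the terms $t=1$ and $t\ge m+2$ of the energy, we obtain
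\[
\sum_t\Ex\frac{M_t^2}{\Pi_t}\ge\Ex\Big[M_1^2\Big(1+\frac{\R_m}{\Pi_{m+2}}\Big)\Big].
\]
Apply the Cauchy--Schwarz inequality and take the infimum over $M$. For every $z\in[0,1)$, since $1/(1+y)\le y^{-z}$,
\[
\frac1{\R_m}\le\Ex\frac1{1+\R_m/\Pi_{m+2}}\le\R_m^{-z}\,\Ex\,\Pi_{m+2}^z .
\]
As $\R_m$ is finite, we may solve for it. With $z$ a maximizer in \eqref{eq:xi}, inequality \eqref{eq:fekete} gives
\[
\R_m\ge K^{-2z/(1-z)}\,e^{(m+1)\xi}.
\]
Together with the upper bound and Theorem~\ref{th:main}, this proves the third part. \hfill$\blacksquare$

\end{document}
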